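# Counting the Perfect Matchings of a Dense Graph in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinclair's thesis gave polynomial time randomised approximation schemes for the number of perfect matchings in a dense graph, for the same quantity in any graph whose near-perfect matchings are not too numerous, and for the monomer-dimer partition function. We give faster schemes for all three problems, without assuming that the graph is bipartite.

For every graph with $N$ vertices and minimum degree at least $N/2$, the number of perfect matchings is approximated within ratio $1+\epsilon$ in time $\tilde O(N^2\epsilon^{-2})$. For fixed $\epsilon$ this is nearly linear in the size of the input, and is optimal up to logarithmic factors. For an arbitrary graph with $q$ times as many near-perfect as perfect matchings, the time is $\tilde O(Nq\epsilon^{-2})$. For an arbitrary monomer-dimer system with edge weights at most $\Lambda$, it is $\tilde O(N^2(1+\Lambda)\epsilon^{-2})$.

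The algorithms simulate a Markov chain on matchings whose parameter changes slowly. The analysis uses canonical paths but needs no bound on the mixing time.

## Synopsis

A graph on $N=2n$ vertices is *dense* if every vertex has degree at least $n$. Following a proposal of Broder [2], Jerrum and Sinclair [11], [18] proved that the perfect matchings of a dense graph can be counted approximately in polynomial time. More generally, their runtime is polynomial in $N$ and in the ratio $q$ of near-perfect to perfect matchings, and their method also approximates the monomer-dimer partition function. These are Corollaries 3.10, 3.13 and 3.19 of [18].

The polynomials involved are large. With the refinements of [19], the bound on the relaxation time alone is of order $q|E|N$, which reaches $N^5$ for dense graphs.

Much has since been gained for bipartite graphs. Jerrum, Sinclair and Vigoda [12] removed the dependence on $q$, and Chen, Guo, Vigoda and Yang [4] have reduced the runtime to $\tilde O(N^3\epsilon^{-2})$. Odd cycles are a real obstacle to this approach, as Štefankovič, Vigoda and Wilmes [20] showed.

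For non-bipartite graphs three recent results are relevant.

- An approximation scheme for all graphs has been announced [17] and simplified [14]. Its object is polynomial time rather than a small exponent.
- Yi [21] gives a deterministic scheme when the minimum degree exceeds $N/2$ by a fixed fraction of $N$. The exponent in the runtime depends on that fraction.
- Miao and Yin [15] approximate the monomer-dimer partition function in time $\tilde O_\lambda(N^2\epsilon^{-2})$ for each *fixed* activity $\lambda$. This is the work closest to ours. It does not reach perfect matchings, which appear only when $\lambda$ is of order $q$, and $q$ is always at least $n$.

Our main result, Theorem 3.3, is that the perfect matchings of every dense graph can be counted approximately in time $\tilde O(N^2\epsilon^{-2})$. No margin above the degree threshold is needed. Any algorithm must inspect $\Omega(N^2)$ entries of the adjacency matrix (Proposition 3.6), so the dependence on $N$ is settled up to logarithms. On the way we obtain the bound $\tilde O(Nq\epsilon^{-2})$ for arbitrary graphs (Corollary 3.2). We also extend the bound of Miao and Yin to arbitrary edge weights, with linear dependence on the largest weight (Theorem 3.1). Each counting algorithm comes with a generator whose runtime is polylogarithmic in $\epsilon^{-1}$.

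The method is to raise the activity slowly while a Markov chain runs, and to read off the partition function from a single trajectory. For this purpose only one statistic has to keep pace with the activity, namely the number of unmatched vertices. We control it by a canonical path inequality which holds in every graph. The cost of the algorithm is then about $N$ times the rate at which the chain makes transitions. For dense graphs, a switching argument shows that this rate can be kept to $O(N)$, even when $q$ is of order $N^2$.

Chapter 1 fixes notation and collects some correlation inequalities. Chapter 2 analyses the chain, and Chapter 3 contains the applications.

# Chapter 1. Preliminaries

Nothing in this chapter is new. We include proofs because the construction behind them is needed again in Chapter 2.

## 1.1 Definitions and conventions

Let $G=(V,E)$ be a simple graph with $N\ge2$ vertices and edge weights $b_e\in(0,1]$. At *activity* $\lambda>0$ put $a_e=\lambda b_e$, and define

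$$Z(\lambda)=\sum_M\prod_{e\in M}a_e,\qquad \pi_\lambda(M)=\frac1{Z(\lambda)}\prod_{e\in M}a_e,$$

where $M$ ranges over all matchings. Every monomer-dimer system has this form, with $\lambda$ its largest edge weight.

A *hole* of $M$ is a vertex which $M$ does not cover. Let $X_v$ be the indicator that $v$ is a hole, and let $k=\sum_vX_v=N-2|M|$. With expectations taken under $\pi=\pi_\lambda$, write

$$m_v=\mathrm E X_v,\qquad y_{uv}=\mathrm E X_uX_v,\qquad \kappa=\mathrm Ek .$$

When discussing perfect matchings we take $N=2n$ and $b_e=1$, and assume that $G$ has a perfect matching. We write $M_j(G)$ for the set of matchings with $j$ edges, and $q=|M_{n-1}(G)|/|M_n(G)|$. Deleting single edges from perfect matchings shows that $q\ge n$.

An estimate $\hat a$ approximates $a$ *within ratio* $r$ if $a/r\le\hat a\le ra$. Throughout, $0<\epsilon\le1$. Runtimes count operations on real numbers, including exponentials, logarithms and uniform random draws, at unit cost. The notation $\tilde O$ hides a fixed power of $\log(N(1+\Lambda)/\epsilon)$, where $\Lambda$ is the largest activity used. The error of a generator is measured in variation distance, a weaker requirement than the pointwise one of [18].

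## 1.2 Correlations between holes

Let $M,M'$ be independent samples from $\pi$. Let $A_u$ be the event that $u$ is a hole of $M$ but not of $M'$. On this event the component of $M\oplus M'$ containing $u$ is a path $P_u$ which starts at $u$.

**Lemma 1.1** *For any function $g$ on matchings,*
$$\mathrm{Cov}(g,X_u)=\mathrm E\big[\mathbf 1_{A_u}\big(g(M)-g(M\oplus P_u)\big)\big].$$

**Proof** By the symmetry between $M$ and $M'$, the covariance equals $\mathrm E[\mathbf 1_{A_u}(g(M)-g(M'))]$. The map $(M,M')\mapsto(M'\oplus P_u,\,M\oplus P_u)$ is a measure-preserving involution of $A_u$. Hence $g(M')$ may be replaced by $g(M\oplus P_u)$. □

**Lemma 1.2** *The following hold for every graph, activity and vertex $u$.*

(a) $\sum_{v\ne u}|y_{uv}-m_um_v|\le m_u(1-m_u)$.

(b) *As $\lambda$ grows, $m_u$ does not increase and $\lambda m_u$ does not decrease. Also $\mathrm{Var}\,k\le2\kappa$.*

(c) $|\mathrm E(k-1\mid X_u=1)-\kappa|\le1$.

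(d) $\sum_{v\sim u}a_{uv}y_{uv}=1-m_u$, *and* $\sum_{v\sim u}a_{uv}m_um_v\le1+\lambda m_u$.

(e) $\mathrm E\,2^k\le\exp(3\kappa/2)$.

**Proof** Take $g=X_v$ in Lemma 1.1, with $v\neq u$. The integrand vanishes unless $v$ is the other end of $P_u$. Since $\Pr(A_u)=m_u(1-m_u)$, this gives (a).

It follows that $0\le\mathrm{Cov}(X_u,k)\le2m_u$. This gives (c) and the bound on the variance. It also gives the rest of (b), because $dm_u/d\ln\lambda=-\frac12\mathrm{Cov}(X_u,k)$.

For (d), note that $a_{uv}y_{uv}$ is the probability that $uv\in M$, and then use (a).

For (e), the function $s\mapsto\ln(e^{Ns}Z(\lambda e^{-2s}))$ has derivative $\kappa(\lambda e^{-2s})$, which is at most $e^{2s}\kappa(\lambda)$ by (b). Its increase over $[0,\ln2]$ is $\ln\mathrm E\,2^k$. □

**Remark** Switching along an alternating path in this way goes back to Heilmann and Lieb [9]. Bounds of type (a) for the set of holes are used by Alimohammadi *et al* [1]. □

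# Chapter 2. Markov chains and annealing

We now reduce the computation of $Z$ to the task of finding reasonable upper bounds on the hole probabilities. The reduction is valid in all graphs.

## 2.1 A chain with adjustable rates

Fix a vector $\rho\in(0,1]^V$. We call $\rho$ *sound* at activity $\lambda$ if $\rho_v\ge m_v$ for all $v$. By Lemma 1.2(b) it is then sound at all larger activities.

A *move* is a triple $z=(J,h,c)$, where $J$ is a matching, $h$ is a hole of $J$, and $c$ is a neighbour of $h$, called the *pivot*. The move removes the edge of $J$ at $c$, if there is one, and adds $hc$.

Our chain runs in continuous time. In state $J$, each move $(J,h,c)$ occurs at rate $a_{hc}\rho_c$, and each covered vertex $c$ deletes its edge at rate $\rho_c$.

The chain is irreducible, and is reversible with respect to $\pi$. Indeed, a move which replaces $h'c$ by $hc$ multiplies $\pi$ by $a_{hc}/a_{h'c}$, and its reverse has the same pivot. An edge $hc$ is added between two holes at rate $a_{hc}(\rho_h+\rho_c)$ and deleted at rate $\rho_h+\rho_c$.

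Let $\mathcal L$ be the generator and $\mathcal E(f)=-\mathrm E[f\mathcal Lf]$ the Dirichlet form. Write $\mathrm{cap}(z)=\pi(J)a_{hc}\rho_c$, and let $\nabla f(z)$ be the change in $f$ caused by $z$. Since $2\mathcal E(f)$ is the corresponding sum over all transitions, deletions included, we have

$$\sum_z\mathrm{cap}(z)\,\nabla f(z)^2\le2\mathcal E(f).\tag{2.1}$$

## 2.2 Canonical paths and the number of holes

On the event $A_u$, write $P_u=(v_0,v_1,\dots,v_l)$ with $v_0=u$. We *unwind* $P_u$ by performing the moves with $(h,c)=(v_{2i},v_{2i+1})$ for $i=0,1,\dots$ in turn. This takes $M$ to $M\oplus P_u$. Let $F_u(z)$ be the probability that $A_u$ occurs and the unwinding uses the move $z$.

**Lemma 2.1** *For every move $z=(J,h,c)$,*
$$\sum_uF_u(z)\le\pi(J)a_{hc}m_c\qquad\text{and}\qquad F_u(z)\le\pi(J)a_{hc}y_{uc}.$$
*Moreover, the sum of $F_u(z)$ over all moves with a given pivot $c$ is at most $m_u$, and is zero if $c=u$.*

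**Proof** Suppose that the triple $(u,M,M')$ uses $z$, with $h=v_{2i}$. Remove $J$ and the edge $hc$ from the multiset union of $M$ and $M'$, and call the remainder $J'$.

Away from $P_u$, the set $J'$ agrees with $M'$. On $P_u$ it consists of the edges of $M$ before $h$ and the edges of $M'$ after $c$. So $J'$ is a matching in which $u$ and $c$ are holes, and
$$\pi(M)\pi(M')=\pi(J)\,a_{hc}\,\pi(J').$$

Given $z$ and $J'$ we recover the union, and $P_u$ is its component containing $hc$. The vertex $u$ is the end of this path on the side of $h$. Alternation from $u$ determines $M$ and $M'$ on the path, and elsewhere they equal $J$ and $J'$. Thus $J'$ determines the triple, and summing over $J'$ gives both inequalities.

Finally, an unwinding uses each pivot at most once and never uses $u$ as a pivot, while $\Pr(A_u)\le m_u$. □

The next inequality takes the place of a conductance bound. Its constants involve neither the activity nor the degrees.

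**Theorem 2.2** *If $\rho$ is sound, then for every function $f$ and every $0\le\theta\le1/(4N)$,*
$$\theta\,|\mathrm{Cov}(f^2,k)|\le\mathcal E(f)+4N\theta^2\,\mathrm Ef^2 .$$

**Proof** Fix $M,M'$. For each $u$ such that $A_u$ occurs, let $d_u=f(M\oplus P_u)-f(M)$. Let $\ell_u$ be the number of moves in the unwinding of $P_u$, and let $\Gamma_u$ be the sum of $\nabla f(z)^2$ over these moves. Put $\Gamma=\sum_u\Gamma_u$.

Each move adds an edge of $M'$, and each path is unwound from at most two ends. Hence $\sum_u\ell_u\le2|M'|\le N$. Since $d_u^2\le\ell_u\Gamma_u$, we get
$$\sum_u|d_u|\le\sqrt{N\Gamma}\qquad\text{and}\qquad\sum_ud_u^2\le N\Gamma .$$

By Lemma 2.1, soundness and (2.1), we have $\mathrm E\,\Gamma\le2\mathcal E(f)$. Lemma 1.1 and the Cauchy-Schwarz inequality now give
$$|\mathrm{Cov}(f^2,k)|\le\mathrm E\sum_u\big(2|f(M)||d_u|+d_u^2\big)\le2\sqrt{2N\mathcal E(f)\,\mathrm Ef^2}+2N\mathcal E(f).$$

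After multiplication by $\theta$, the first term is at most $\frac12\mathcal E(f)+4N\theta^2\mathrm Ef^2$, and the second is at most $\frac12\mathcal E(f)$. □

The same paths show that the chain can estimate its own hole probabilities.

**Lemma 2.3** *Suppose that $\rho_v\ge\max\{m_v,1/N\}$ for all $v$. In the stationary chain, the average of $X_u$ over a time interval of length $\tau$ has variance at most $8Nm_u^2/\tau$.*

**Proof** By Lemmas 2.1 and 1.2(a),
$$\sum_z\frac{F_u(z)^2}{\mathrm{cap}(z)}\le m_u\sum_{c\ne u}\frac{y_{uc}}{\rho_c}\le m_u\sum_{c\ne u}\big(m_u+N|y_{uc}-m_um_c|\big)\le2Nm_u^2 .$$
Lemma 1.1 says that $\mathrm{Cov}(g,X_u)=-\sum_zF_u(z)\nabla g(z)$. With (2.1) this gives $\mathrm{Cov}(g,X_u)^2\le4Nm_u^2\,\mathcal E(g)$ for all $g$.

Choose $g$ to solve $-\mathcal Lg=X_u-m_u$. Then $\mathrm{Cov}(g,X_u)=\mathcal E(g)$, so this quantity is at most $4Nm_u^2$. It is also the integral over $[0,\infty)$ of the autocovariance of $X_u$, which is non-negative by reversibility. The variance in question is at most $2/\tau$ times that integral. □

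**Remarks** (a) The moves and the encoding by $J'$ are those of Jerrum and Sinclair [11]. Unwinding only one component of $M\oplus M'$ is a device of Chen *et al* [3]. Flow bounds for particular observables, of the kind in Lemma 2.3, appear in [5] and [4].

(b) Weighting these moves by learned hole probabilities is due to Miao and Yin [15]. They learn the probabilities with a separate chain and prove that the weighted chain mixes from warm starts at fixed activity.

(c) Theorem 2.2 has the form of a transportation-information inequality [6]. Its proof rests on the fact that the paths have total length $O(N)$ for *every* pair $M,M'$. □

## 2.3 Estimating the partition function

Fix a target activity $\Lambda$. Let $s\ge0$ be the least integer for which $\lambda_0=2^{-s}\Lambda$ is at most $\epsilon^2/(100N^2)$. Put
$$\lambda_i=2^i\lambda_0,\qquad L=\big\lceil\ln\big(200N^2(1+\Lambda)/\epsilon^2\big)\big\rceil .$$

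A *schedule* is a sequence $\rho^{(0)},\dots,\rho^{(s-1)}$ of vectors in $(0,1]^V$. It is *sound* if each $\rho^{(i)}$ is sound at $\lambda_i$. It has *load at most $B$* if, for every $i$,

$$N+2\lambda_i\sum_h\sum_{c\sim h}b_{hc}\,m_h(\lambda_i)\,\rho^{(i)}_c\le B .\tag{2.2}$$

We always take $B\ge N$.

For $0<\xi\le1$ let $\delta=\xi^2/(10^4NL^3)$. A *run of precision $\xi$* is a trajectory $(M_t)$ of the chain at the changing activity $\lambda(t)=\lambda_0e^{2\delta t}$, using $\rho^{(i)}$ while $\lambda_i\le\lambda(t)\le\lambda_{i+1}$. It reaches $\Lambda$ at a time $T\le L/(2\delta)$.

The algorithm starts its runs at the empty matching. We analyse the *ideal* run, which starts from $\pi_{\lambda_0}$. A real run is an ideal run conditioned on $M_0=\emptyset$, and this event has probability at least $1-\lambda_0|E|\ge1-\epsilon^2/200$.

To simulate stage $i$, we propose moves at the rates belonging to $\lambda_{i+1}$ and accept them with probability $\lambda(t)/\lambda_{i+1}$. Deletions are always accepted. The total rate at which a vertex makes proposals depends only on whether it is a hole. We keep these totals in a binary tree, and choose the pivot from a table of partial sums. The tables take time $O(N^2)$ per stage, and each proposal takes time $O(\log N)$.

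Let $R(M)$ be the total proposal rate in state $M$. Then $R\le e^L$ always. By Lemma 1.2(b), the mean of $R$ under $\pi_t=\pi_{\lambda(t)}$ is at most the load.

Our estimator, and its normalised version, are
$$\hat Y_t=\exp\Big(2\delta\int_0^t|M_{t'}|\,dt'\Big),\qquad Y_t=\hat Y_t\,\frac{Z(\lambda_0)}{Z(\lambda(t))}.$$

**Lemma 2.4** *Suppose that the vectors used up to time $t$ are sound and satisfy* (2.2). *Then the ideal run has the following properties.*

(a) $\mathrm E[Y_t;\,M_t=M]=\pi_t(M)$ *for all $M$. Also* $\mathrm{Var}\,Y_t\le\xi^2/1000$ *and* $\mathrm EY_t^L\le2$.

(b) *The law of $M_t$ is within variation distance $1/100$ of $\pi_t$.*

(c) $\mathrm ER(M_t)\le3B$. *This remains true if the chain is continued beyond time $t$ with its activity and rates frozen.*

**Proof** Put $H_t=-\delta(k-\kappa(\lambda(t)))$. Then $\partial_t\pi_t=H_t\pi_t$ and $Y_t=\exp\int_0^tH_{t'}(M_{t'})\,dt'$. For $r\ge0$ define
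$$f_t(M)=\mathrm E[Y_t^r;\,M_t=M]/\pi_t(M).$$
The forward equation and reversibility give
$$\partial_tf_t=\mathcal L_tf_t+(r-1)H_tf_t,\qquad f_0=1 .$$
For $r=1$ the solution is $f_t=1$, which is the first assertion of (a).

For $p\ge2$, with expectations under $\pi_t$, we have
$$\frac d{dt}\mathrm Ef_t^p=p\,\mathrm E[f_t^{p-1}\mathcal L_tf_t]-\big(p(r-1)+1\big)\,\delta\,\mathrm{Cov}(f_t^p,k).$$
The Cauchy-Schwarz inequality, applied to $\int_y^xw^{p/2-1}dw$, gives
$$(x-y)(x^{p-1}-y^{p-1})\ge\frac{4(p-1)}{p^2}\,(x^{p/2}-y^{p/2})^2\qquad(x,y\ge0).$$
So the first term in the derivative is at most $-2\mathcal E(f_t^{p/2})$.

Let $\omega=|p(r-1)+1|$, and suppose that $\omega\le2L$. Theorem 2.2 applies to $f_t^{p/2}$ with $\theta=\omega\delta$, and shows that the derivative is at most $4N\omega^2\delta^2\,\mathrm Ef_t^p$. Therefore

$$\mathrm Ef_t^p\le\exp\Big(\frac{2\omega^2\xi^2}{10^4L^2}\Big).\tag{2.3}$$

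Since $\mathrm EY_t^r=\mathrm Ef_t\le(\mathrm Ef_t^2)^{1/2}$, the cases $(r,p)=(2,2)$ and $(L,2)$ of (2.3) complete (a).

When $r=0$, the function $f_t$ is the density of $M_t$ with respect to $\pi_t$. The case $p=2$ then gives (b). The case $p=L$ and Hölder's inequality give
$$\mathrm E[f_tR]\le\|f_t\|_L\,(\mathrm ER)^{1-1/L}(\max R)^{1/L}\le3B.$$
A frozen chain does not increase $\|f_t\|_L$, so (c) follows. □

**Theorem 2.5** *Suppose that we are given a sound schedule of load at most $B$.*

(a) *In expected time $\tilde O(NB\epsilon^{-2})$ we can approximate $Z(\Lambda)$ within ratio $1+\epsilon$, with probability at least $9/10$.*

(b) *In expected time $\tilde O(NB)$ we can generate a matching whose law is within $\epsilon/2$ of $\pi_\Lambda$.*

**Proof** By Lemma 2.4(c), a run of precision $\xi$ takes expected time $\tilde O(NB\xi^{-2})$.

For (a), make one run with $\xi=\epsilon$ and output $\hat Y_T$. By Chebyshev's inequality, $|Y_T-1|\le\epsilon/4$ with probability at least $0.98$, even after conditioning on $M_0=\emptyset$. Also $1\le Z(\lambda_0)\le1+\epsilon/100$.

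For (b), use runs with $\xi=1$. Let $\hat Z$ be the median of $O(L)$ values of $\hat Y_T$. Except with probability $\epsilon/10$, it is within ratio 2 of $Z(\Lambda)/Z(\lambda_0)$. Now make fresh runs, accepting the final state of each with probability $\min\{1,\hat Y_T/(4\hat Z)\}$. This probability is $\min\{1,\zeta Y_T\}$ for a fixed $\zeta\in[\frac18,\frac12]$.

By Lemma 2.4(a), the measure
$$M\mapsto\mathrm E\big[\min\{Y_T,1/\zeta\};\ M_0=\emptyset,\ M_T=M\big]$$
is dominated by $\pi_\Lambda$. Its total mass falls short of 1 by at most
$$\mathrm E[Y_T;\,Y_T>2]+\mathrm E[Y_T;\,M_0\ne\emptyset]\le2^{2-L}+\epsilon/10\le\epsilon/5 .$$
An accepted state is therefore within $\epsilon/5$ of $\pi_\Lambda$, and each run is accepted with probability at least $1/10$. We stop after $O(L)$ runs. The probability that none has been accepted is then at most $\epsilon/10$, and in that case we output the empty matching. □

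**Remark** The estimator is that of Jarzynski [10] and Neal [16]. Analyses of annealing which use the cost of transport along the path, in place of a spectral gap, are given in [7] and [8]. □

# Chapter 3. Applications

It remains to find sound schedules of small load. We build them one stage at a time, using the stages already built to learn what is needed for the next.

Each construction will fail with probability $O(e^{-2L})$, which can be made smaller than $\epsilon/100$. Since $R\le e^L$ for any schedule, failures have a negligible effect on the expected runtime.

## 3.1 Monomer-dimer systems

**Theorem 3.1** *Let $G$ be any graph with edge weights at most $\Lambda$, and put $B=N+\Lambda\kappa(\Lambda)$, so that $B\le N(1+\Lambda)$. The monomer-dimer partition function of $G$ can be approximated within ratio $1+\epsilon$, with probability at least $4/5$, in expected time $\tilde O(NB\epsilon^{-2})$. A matching within $2\epsilon/3$ of $\pi_\Lambda$ can be generated in expected time $\tilde O(NB)$.*

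**Proof** Let $\rho^{(0)}$ be the all-ones vector. Given $\rho^{(0)},\dots,\rho^{(i-1)}$, make a run of precision 1 as far as $\lambda_i$. Then freeze the chain, continue for time $320N$, and record the fraction of this time for which each vertex is a hole.

All our vectors will have entries at least $1/N$. By Lemmas 2.3 and 2.4(b), the fraction recorded for $v$ is therefore between $\frac12m_v(\lambda_i)$ and $\frac32m_v(\lambda_i)$ with probability at least $7/8$. Let $\hat m_v$ be the median over $O(L)$ independent experiments. With probability $1-e^{-2L}$, all the medians at all stages lie in the stated ranges. Set

$$\rho^{(i)}_v=\min\{1,\ 2\hat m_v+1/N\}.\tag{3.1}$$

This vector is sound, and $\rho_v^{(i)}\le3m_v(\lambda_i)+1/N$. By Lemma 1.2(d), the left-hand side of (2.2) is at most $7N+8\lambda_i\kappa(\lambda_i)$. By Lemma 1.2(b) this is at most $8B$.

There are $O(L^2)$ experiments, and each takes expected time $\tilde O(NB)$ by Lemma 2.4(c). Now apply Theorem 2.5. □

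**Corollary 3.2** *Let $G$ be any graph with a perfect matching, and let an upper bound $Q$ on $q$ be given. Then $|M_n(G)|$ can be approximated within ratio $1+\epsilon$, with probability at least $4/5$, in expected time $\tilde O(Nq\epsilon^{-2})$. Perfect matchings can be generated within $\epsilon$ of the uniform distribution in expected time $\tilde O(Nq)$. The bound $Q$ enters only through the logarithmic factors.*

**Proof** The function $\lambda\kappa(\lambda)$ is non-decreasing and tends to $2q$, so it never exceeds $2q$. Hence $B=O(q)$ in Theorem 3.1.

Take $\Lambda=4Q/\epsilon$. Under $\pi_\Lambda$ a matching fails to be perfect with probability at most $\kappa/2\le\epsilon/4$. So
$$(1-\epsilon/4)\,Z(\Lambda)\le\Lambda^n|M_n(G)|\le Z(\Lambda),$$
and it suffices to apply Theorem 3.1 with $\epsilon/2$ in place of $\epsilon$. □

## 3.2 Perfect matchings in dense graphs

In a dense graph every near-perfect matching has an augmenting path of length at most three, and consequently $q\le N^2$ [2], [18]. This order of magnitude is attained. If an independent set of size $n$ is joined completely to a clique of size $n$, then $q\ge n(n-1)/4$.

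Corollary 3.2 alone therefore gives a cubic bound. Our main theorem saves a further factor of $N$.

**Theorem 3.3** *The number of perfect matchings in any dense graph can be approximated within ratio $1+\epsilon$, with probability at least $3/4$, in time $\tilde O(N^2\epsilon^{-2})$. Perfect matchings can be generated within $\epsilon$ of the uniform distribution in expected time $\tilde O(N^2)$.*

We shall see that $q=O(N)$ unless $G$ has an almost independent set of size $n$. When it has one, the vertices outside this set may very rarely be holes, and the term $1/N$ in (3.1) is then too generous for them.

We assume from now on that $G$ is dense and that $n$ exceeds a suitable constant. Smaller graphs are covered by Corollary 3.2. Fix
$$\alpha=1/64,\qquad\eta=\alpha/200,\qquad\beta=\eta^2,\qquad\gamma=\beta/1000 .$$
Write $e(A)$ for the number of edges inside $A$, and $e(A,B)$ for the number of ordered pairs in $A\times B$ which are edges.

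We consider two types of partition of $V$ into two parts.

- In the *bipartite* type, a pair of vertices is *regular* if it meets both parts. The parts are named $I$ and $K$ so that $e(I)\le e(K)$, and the edges inside $I$ are called *scarce*.
- In the *clique* type, a pair is *regular* if it lies within one part. The edges between the parts are called *scarce*.

A partition of either type is a *split* if the following conditions hold.

(s1) Each part has size within $\beta n$ of $n$. There are at most $\beta n^2$ scarce edges, and at most $\beta n^2$ regular pairs are non-edges.

(s2) Every vertex lies in at least $\alpha n$ regular edges.

(s3) In the bipartite type, if one part is larger than the other, then each of its vertices has at most $2\alpha n$ neighbours inside it.

**Lemma 3.4** *A partition into two $n$-sets with at most $15\gamma n^2$ scarce edges can be converted into a split of the same type in time $O(n^2)$.*

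**Proof** Put $\gamma'=15\gamma$. Since all degrees are at least $n$, a vertex lies in no more regular non-edges than irregular edges. Sum this over $I$ in the bipartite type, and over $V$ in the clique type. In either case there are at most $2\gamma'n^2$ regular non-edges.

A vertex with fewer than $n/2$ regular edges lies in at least $n/3$ regular non-edges, so there are at most $12\gamma'n$ such vertices. Each has more than $n/2$ irregular edges. Move them all to the opposite part. Every vertex now lies in at least $n/2-12\gamma'n$ regular edges.

In the bipartite type, as long as (s3) fails, move an offending vertex out of the larger part. This reduces the imbalance, so it happens at most $12\gamma'n$ times. A vertex moved in this way ends with at least $2\alpha n-12\gamma'n$ regular edges, and any other with at least $n/2-24\gamma'n$. This gives (s2).

In all, at most $24\gamma'n$ vertices have moved and at most $48\gamma'n^2$ pairs have changed status. Since $50\gamma'\le\beta$, condition (s1) holds. □

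The combinatorial content of Theorem 3.3 is contained in the next lemma, whose proof occupies Section 3.3.

**Lemma 3.5** *There is an absolute constant $C$ with the following properties.*

(a) *If $(I,K)$ is a split of bipartite type and $\lambda\ge1$, then*
$$m_v\le\frac{2\kappa}n\quad(v\in V),\qquad\lambda(\kappa+1)\,m_v\le C\quad(v\in K),\qquad\lambda(\kappa+1)\,m_v\,e(I)\le Cn^2\quad(v\in I).$$

(b) *If every $n$-set spans more than $3\gamma n^2$ edges, then $q\le Cn$.*

**Proof of Theorem 3.3** Choose $O(L)$ vertices $v$ at random. For each, extend the set of non-neighbours of $v$ to an $n$-set $A_v$ and compute $e(A_v)$.

Suppose that some $n$-set $A$ has $e(A)\le3\gamma n^2$. At least half of its vertices have at most $12\gamma n$ neighbours in $A$. For such a vertex, $|A_v\setminus A|\le12\gamma n$, and so $e(A_v)\le15\gamma n^2$. We therefore find a set this sparse with probability $1-e^{-2L}$.

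If no $A_v$ satisfies $e(A_v)\le15\gamma n^2$, we use Corollary 3.2 with $Q=N^2$. By Lemma 3.5(b) it has the required runtime, except on the event of probability $e^{-2L}$ just mentioned.

Otherwise Lemma 3.4 gives a split $(I,K)$ of bipartite type. We proceed as in Corollary 3.2, but with a different schedule.

While $\lambda_i<1$ we use (3.1), and the load is $O(N)$. When $\lambda_i\ge1$, write $\kappa$ and $m_v$ for the values at $\lambda_i$. Make $O(L)$ runs of precision 1 as far as $\lambda_i$, and let $\hat\kappa$ be the median of $2k+21$ over their final states.

Since $\mathrm{Var}\,k\le2\kappa$, each final state satisfies $|k-\kappa|\le\sqrt{20\kappa}\le\kappa/2+10$ with probability at least $7/8$. So with probability $1-e^{-2L}$ we have $\kappa+1\le\hat\kappa\le41(\kappa+1)$ at every stage. Set

$$\rho^{(i)}_v=\min\Big\{1,\frac{2\hat\kappa}n\Big\}\quad(v\in I),\qquad\rho^{(i)}_v=\min\Big\{1,\frac{41C}{\lambda_i\hat\kappa}\Big\}\quad(v\in K).$$

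This vector is sound by Lemma 3.5(a). The same lemma bounds the sum $\lambda_i\sum_h\sum_{c\sim h}m_h\rho_c^{(i)}$ in (2.2), which we divide into three parts.

- The terms with $c\in K$ total at most $\lambda_i\kappa\cdot N\cdot41C/(\lambda_i\hat\kappa)=O(N)$.
- The terms with $c\in I$ and $h\in K$ total at most $\dfrac{NC}{\kappa+1}\cdot N\cdot\dfrac{2\hat\kappa}n=O(N)$.
- The terms with $c,h\in I$ total at most $\dfrac{2Cn^2}{\kappa+1}\cdot\dfrac{2\hat\kappa}n=O(N)$.

The load is therefore $O(N)$, and Theorem 2.5 applies. Finally, we stop the counting algorithm if it exceeds twenty times the bound on its expected runtime. This leaves a success probability of at least $3/4$. □

The dependence on $N$ in the counting algorithm cannot be improved by more than logarithmic factors.

**Proposition 3.6** *Suppose that an algorithm approximates $|M_n(G)|$ within ratio 2, with probability at least $3/4$, for all dense graphs $G$. Then it inspects $\Omega(N^2)$ entries of the adjacency matrix in the worst case.*

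**Proof** Let $W$ be the number of perfect matchings in a random graph with edge probability $p$. Let $M,M'$ be independent uniform perfect matchings of the complete graph. Then
$$\frac{\mathrm EW^2}{(\mathrm EW)^2}=\mathrm E\,p^{-|M\cap M'|}=\sum_j\Big(\frac1p-1\Big)^j\binom nj\frac{(2n-2j-1)!!}{(2n-1)!!}\le e^{1/p-1}.$$

Take $p=0.99$ or $p=0.99(1-3/n)$. In both cases, with probability at least $0.95$ the graph is dense and $W$ lies between $\frac12$ and $\frac32$ times its mean. The two means differ by a factor greater than 20. So the algorithm identifies the right case with probability at least $0.7$.

Each new entry inspected adds $O(n^{-2})$ to the relative entropy between the two laws of the transcript. The result follows from Pinsker's inequality. □

## 3.3 Switchings in dense graphs

We now prove Lemma 3.5. All implied constants are absolute. The first step is to show that holes are few and evenly spread.

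**Lemma 3.7** *If $\lambda\ge1$, then $\kappa\le2N^{2/3}$, and $m_v\le2\kappa/n$ for all $v$.*

**Proof** For the first claim we may take $\lambda=1$. Let $h(w)$ be the number of holes adjacent to $w$, and let $w,w'$ be distinct holes.

The partners of the covered neighbours of $w$ number at least $n-h(w)$. The covered neighbours of $w'$ number at least $n-h(w')$. Both sets lie among the $2n-k$ covered vertices, so there are at least $k-h(w)-h(w')$ augmenting paths of length three from $w$ to $w'$.

The augmented matching and the pair $(w,w')$ determine the original matching and the path. The expected number of such paths is thus at most $N^2$. Also $\mathrm E\sum_wX_wh(w)\le N$ by Lemma 1.2(d). Summing over ordered pairs gives $\mathrm E[k^2(k-1)]\le3N^2$. Since $k$ is even, $\kappa^3\le\mathrm Ek^3\le6N^2$.

For the second claim, a hole $v$ has at least $n-(k-1)$ covered neighbours. A move with one of them as pivot gives a matching of the same weight with a new hole. That matching and its new hole determine the original matching. Hence $\mathrm E[X_v(n-k+1)]\le\kappa$. By Lemma 1.2(c), the left-hand side is at least $m_v(n-\kappa-1)\ge m_vn/2$. □

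Now fix a split. For a matching $M$, let $S$ be its set of holes and $F$ its set of irregular edges, and let $U=S\cup V(F)$. Call $M$ *tame* if $|U|\le\alpha n/8$.

Two irregular pairs are *parallel* if they meet the same parts. They are *opposite* if they lie in different parts (bipartite type), or both meet the two parts (clique type). Thus the ends of two disjoint opposite pairs can be regrouped into two regular pairs.

**Lemma 3.8** *If $|S|\le\eta n$, then at least $5/6$ of the matchings with hole set $S$ are tame.*

**Proof** Let $j$ be the number of scarce edges in $M$, and $j'$ the number of edges of $M$ of the opposite kind. In the clique type $j'=j$. In the bipartite type, counting vertices in each part gives $|j-j'|\le\beta n+|S|/2\le\eta n$. If $j<4\eta n$, then $|U|\le19\eta n$ and $M$ is tame.

Suppose that $j\ge4\eta n$. Choose a scarce edge $e\in M$ and a different, opposite edge $e'\in M$, and regroup their ends into two regular pairs. If both pairs are edges, substitute them for $e$ and $e'$.

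Each regular non-edge spoils at most two choices. The number of successful choices is therefore at least $j(j'-1)-2\beta n^2\ge6\beta n^2$. Conversely, the new matching and the edge $e$ determine $e'$ and $M$, so any matching arises in at most $\beta n^2$ ways. Hence at most $1/6$ of the matchings with hole set $S$ have $j\ge4\eta n$. □

For $U\subseteq V$, let $\Psi(U)$ be the number of perfect matchings of $G-U$ which use only regular edges.

**Lemma 3.9** *Let $|U|\le\alpha n/5$.*

(a) *If $\{u,v\}\subseteq U$ is a regular pair, then $\Psi(U)=O(1/n)\,\Psi(U\setminus\{u,v\})$.*

(b) *If $u\in U$ and $u'\notin U$ lie in the same part, then $\Psi(U)=O(1)\,\Psi(U-u+u')$.*

**Proof** We prove (a) for $|U|\le\alpha n/4$. Take a matching counted by $\Psi(U)$, and write $x^*$ for the partner of $x$. By (s2), there are at least $3\alpha n/4$ vertices $x$ for which $ux^*$ is a regular edge. There are as many vertices $y$ for which $vy^*$ is a regular edge.

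Any such $x\ne y$ form a regular pair. Discard the at most $2\beta n^2+2N$ choices for which $xy$ is not an edge or $y\in\{x,x^*\}$. At least $\alpha^2n^2/4$ augmenting paths $(u,x^*,x,y,y^*,v)$ remain. The augmented matching and the vertex $x$ determine the path, so each matching arises at most $N$ times. This proves (a).

For (b), $\Psi(U)$ is the sum of $\Psi(U+u'+x)$ over the regular edges $u'x$ with $x\notin U$. The pair $\{u,x\}$ is regular, so by (a) each term is $O(1/n)\,\Psi(U-u+u')$. □

The probability that $M$ has a given pair $(S,F)$ is
$$\mu(S,F)=\lambda^{n-|S|/2}\,\Psi(S\cup V(F))/Z(\lambda).$$
Lemma 3.9 gives three ways to fill two holes $v,w$ of a tame matching. Write $\mathrm E^*$ for the expectation restricted to tame matchings, and put $S'=S\setminus\{v,w\}$.

*Filling the holes directly.* If $\{v,w\}$ is regular, then $\lambda\mu(S,F)=O(1/n)\,\mu(S',F)$. Summing gives

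$$\lambda\,\mathrm E^*[X_vX_w]=O(1/n).\tag{3.2}$$

*Adding a parallel edge.* Let $\{v,w\}$ be irregular, and let $j_\parallel$ be the number of edges of $F$ parallel to it. Let $\phi$ be the number of edges of $G$ which are parallel to $\{v,w\}$ and avoid $U\setminus\{v,w\}$.

For each such edge $e$, at most two applications of Lemma 3.9(b) give $\lambda\mu(S,F)=O(1)\,\mu(S',F+e)$. The pair $(S',F+e)$ arises from at most $j_\parallel+1$ choices of $(S,F,e)$. Hence

$$\lambda\,\mathrm E^*\Big[X_vX_w\,\frac\phi{j_\parallel+1}\Big]=O(1).\tag{3.3}$$

*Removing an opposite edge.* Let $\{v,w\}$ again be irregular. Let $j_{\rm op}$ and $e_{\rm op}$ be the numbers of edges opposite to it in $F$ and in $G$ respectively.

For each such edge $e\in F$, two applications of Lemma 3.9(a) give $\lambda\mu(S,F)=O(n^{-2})\,\mu(S',F-e)$. The pair $(S',F-e)$ arises in at most $e_{\rm op}$ ways. Hence

$$\lambda\,\mathrm E^*[X_vX_w\,j_{\rm op}]=O(e_{\rm op}/n^2).\tag{3.4}$$

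It remains to show that one of these three operations is always plentiful.

**Proof of Lemma 3.5(a)** The first inequality is in Lemma 3.7. For the other two, we begin by reducing to tame matchings.

Given $X_v=1$, we have $k-1\ge1$ by parity, and the mean of $k-1$ is at least $\kappa-1$ by Lemma 1.2(c). So $(\kappa+1)m_v\le3\,\mathrm E[X_v(k-1)]$.

The conditional law given $X_v=1$ is the monomer-dimer law on $G-v$, which has at most $\kappa+1=O(N^{2/3})$ holes on average. By Lemma 1.2(e), the conditional probability that $k>\eta n$ is $e^{-\Omega(n)}$. This event thus accounts for at most half of $\mathrm E[X_v(k-1)]$. With Lemma 3.8 we obtain

$$(\kappa+1)\,m_v\le8\,\mathrm E^*[X_v(k-1)].\tag{3.5}$$

Write $|I|=n+t$ and $|K|=n-t$. Let $k_I,k_K$ be the numbers of holes in the two parts, and $j_I,j_K$ the numbers of edges of $M$ inside them. Put $u_I=k_I+2j_I$ and $u_K=k_K+2j_K$. The remaining vertices are matched across the partition, so

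$$u_I=u_K+2t .\tag{3.6}$$

By density, each vertex of the larger part has at least $|t|$ neighbours inside that part. Hence

$$|t|\le2e(I)/n\ \text{ if }t>0,\qquad|t|\le2e(K)/n\ \text{ if }t<0 .\tag{3.7}$$

*Case $v\in I$.* By (3.2), $\lambda\mathrm E^*[X_vk_K]=O(1)$. Now let $w\in I$ be a second hole. If $\Delta_I$ is the maximum degree inside $I$, then (3.6) gives
$$e(I)\le\phi+\Delta_Iu_I=\phi+\Delta_I(u_K+2t).$$
When $t>0$, condition (s3) and (3.7) give $2t\Delta_I\le8\alpha\,e(I)\le e(I)/2$. So for either sign of $t$,
$$e(I)/2\le\phi+2Nj_K+Nk_K .$$

Multiply by $\lambda X_vX_w$, apply $\mathrm E^*$, and sum over $w\in I\setminus\{v\}$. Each of the three terms on the right contributes $O(n^2)$: the first by (3.3) and $j_I+1\le N$, the second by (3.4), and the third because $\lambda\mathrm E^*[X_vk_K]=O(1)$. Therefore
$$\lambda\,e(I)\,\mathrm E^*[X_v(k-1)]=O(n^2),$$
and (3.5) completes this case.

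*Case $v\in K$.* We must show that $\lambda\mathrm E^*[X_v(k-1)]=O(1)$. Matchings with $k_I\ge k_K/2$ have $k-1\le3k_I$, and they contribute $O(1)$ by (3.2).

The other matchings with a hole at $v$ have $k_K\ge2$, since $k$ is even, and satisfy $k-1\le2(k_K-1)$. It is therefore enough to prove, for each $w\in K\setminus\{v\}$, that

$$\lambda\,\mathrm E^*[X_vX_w;\ k_I<k_K/2]=O(1/n).\tag{3.8}$$

If $e(K)=0$, then $e(I)=0$ and $t=0$, so $k_I=k_K$ and there is nothing to prove. Otherwise let $\Delta=2\alpha n$ if $t<0$, and $\Delta=N$ if $t\ge0$. By (s3), $\Delta$ bounds the degrees inside $K$. There are two possibilities.

(i) $u_K\le e(K)/(2\Delta)$. Then $\phi\ge e(K)/2$ and $j_K+1\le u_K$, so $\phi/(j_K+1)\ge\Delta\ge2\alpha n$. By (3.3), these matchings contribute $O(1/n)$ to (3.8).

(ii) $u_K>e(K)/(2\Delta)$. By (3.6),
$$2j_I=u_K+2t-k_I\ge u_K/2+2t .$$
If $t\ge0$, this gives $j_I\ge e(K)/(8N)$. If $t<0$, then $u_K>16e(K)/n$, and (3.7) gives the larger bound $j_I\ge2e(K)/n$. By (3.4), these matchings contribute $O\big(e(I)/(n\,e(K))\big)$. This is $O(1/n)$ because $e(I)\le e(K)$.

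This proves (3.8), and with it part (a). □

**Proof of Lemma 3.5(b)** It suffices to show that, for each pair $\{v,w\}$, the number of matchings with hole set $\{v,w\}$ is $O(1/n)\,|M_n(G)|$.

Suppose first that $e(A,B)>\gamma n^2$ for all $n$-sets $A,B$. In a matching with hole set $\{v,w\}$, the partners of the neighbours of $v$ number at least $n-1$, and likewise for $w$. There are thus at least $\gamma n^2-O(n)$ augmenting paths of length five from $v$ to $w$. As in Lemma 3.9, each perfect matching arises at most $N$ times, and the claim follows.

Suppose instead that $e(A,B)\le\gamma n^2$ for some $n$-sets $A,B$. Let $\sigma=|A\cap B|=|V\setminus(A\cup B)|$. Each vertex of $A\cap B$ has at least $n-\sigma$ neighbours in $A\cup B$. Hence $\sigma(n-\sigma)\le2\gamma n^2$, and so $\min\{\sigma,n-\sigma\}\le4\gamma n$.

If $n-\sigma\le4\gamma n$, then $2e(A)\le e(A,B)+n(n-\sigma)\le5\gamma n^2$, contrary to hypothesis. Thus $\sigma\le4\gamma n$, and $e(A,V\setminus A)\le e(A,B)+n\sigma\le5\gamma n^2$. By Lemma 3.4, $G$ has a split of clique type.

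Let $e_\times$ be the number of edges between its parts. Every vertex of a part of size at most $n$ has a neighbour in the other part, so $e_\times\ge n/2$. We claim that
$$\lambda\Pr\big(M\text{ is tame and }S=\{v,w\}\big)=O(1/n).$$

For a regular pair this follows from (3.2). For an irregular pair put $j=|F|$, so that $j_\parallel=j_{\rm op}=j$ and $e_{\rm op}=e_\times$. The matchings with $j\ge e_\times/(4N)$ are dealt with by (3.4). The others have
$$\phi\ge e_\times-2jN\ge e_\times/2\qquad\text{and}\qquad j+1\le3e_\times/n,$$
so they are dealt with by (3.3). This proves the claim.

Lemma 3.8 removes the restriction to tame matchings. As $\lambda\to\infty$, the quantity $\lambda\Pr(S=\{v,w\})$ tends to the number of matchings with hole set $\{v,w\}$ divided by $|M_n(G)|$. This completes the proof. □

**Remark** The division of dense graphs into well-connected, nearly bipartite and nearly disconnected ones is a standard tool in the study of Hamilton cycles; see, for example, [13]. □

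## 3.4 Concluding remarks

We have shown the runtime of Theorem 3.3 to be nearly optimal in $N$, but not in $\epsilon$. It would be interesting to know whether the two can be separated, in a bound such as $\tilde O(N^2+N\epsilon^{-2})$. We have made no attempt to reduce the constants or the logarithmic factors.

For a general graph, the term $\Lambda\kappa$ in Theorem 3.1 reflects a real cost of the simulation. If an isolated triangle has activity $\lambda$, its hole moves round the triangle at a rate of order $\lambda$ under any sound choice of $\rho$, and none of these moves is useful. Theorem 2.2 is unaffected by this waste. A way of avoiding it inside nested odd sets might therefore lead to an algorithm with a small exponent for the perfect matchings of every graph.
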